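\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Variance Reduced Cyclic Coordinate Methods\\ via Blockwise Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced cyclic methods such as VR-A-CODER draw a fresh summand for every coordinate block. This has been treated as a requirement of the analysis, and the resulting guarantees are no better than those obtained with one summand per cycle. We show that resampling can reduce the complexity by a polynomial factor, and we determine this factor. Consider $n$ convex $M$-smooth summands whose average has block smoothness constant $\ell$, with a block-separable quadratic regularizer that is $\gamma$-strongly convex. For ill-conditioned problems, the optimal number of cycles is, up to logarithmic factors, $\sqrt{\Lambda/\gamma}$, where $\Lambda=\max\{M,\min\{nM,\sqrt{n^3\ell M}\}\}$. In contrast, every method that shares one summand across a cycle needs order $\sqrt{nM/\gamma}$ cycles, which is also the best previously known guarantee with resampling. The saving can be as large as $\sqrt n$. The upper bound is attained by a new algorithm in which each block independently draws both a summand and a past iterate. The lower bounds hold for arbitrary randomized algorithms, with no linear span assumption. Both results extend to $\gamma=0$.
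\end{abstract}

\section{Introduction}

Large optimization problems in machine learning can often be split in two ways: the objective is an average of $n$ functions, and the variable consists of $m$ blocks. Variance reduced cyclic methods use both splittings. They go through the blocks in a fixed order and, at each block, differentiate one summand with respect to that block. A cycle therefore returns about as many partial derivatives as one stochastic gradient.

The first accelerated method of this kind was VR-A-CODER \citep{lin2023}. For $\gamma$-strongly convex problems it needs $\tilde O(n+\sqrt{nL/\gamma})$ cycles. Here $\tilde O$ hides logarithmic factors, and $L$ is a summary Lipschitz constant that is at least the classical smoothness constant $M$ of the summands \citep[Lemma~1]{lin2023}. The sampling step of VR-A-CODER sits in its innermost loop, so one cycle touches up to $m$ different summands. The analysis uses this to keep the gradient estimates unbiased. However, Katyusha \citep{allen2017} uses a single summand for all blocks and already needs only $\tilde O(n+\sqrt{nM/\gamma})$ cycles. In the nonconvex setting, \citet{cai2022} list the fresh samples as a drawback of their cyclic method and report that sharing a sample works better in their experiments.

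It is natural to ask whether a fresh sample for every block is worth anything. The finite-sum lower bounds of \citet{woodworth2016} and \citet{lan2018} do not settle this, since their oracle returns all blocks of the same summand. Our goal is to find the optimal complexity for the access pattern of VR-A-CODER.

\subsection{Contributions}

We consider the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^d}\Big\{\bar f(x)=f(x)+g(x)\Big\},\qquad f=\frac1n\sum_{t=1}^n f_t,
\end{equation}
where each $f_t$ is convex and $M$-smooth, $f$ is $\ell$-smooth along each block, and $g$ is block separable and $\gamma$-strongly convex, $\gamma\ge0$. We show that the relevant constant is
\begin{equation}\label{eq:Lambda}
\Lambda=\max\Big\{M,\ \min\big\{nM,\ \sqrt{n^3\ell M}\big\}\Big\}.
\end{equation}
Table~\ref{tab} lists its three regimes.

\begin{table}[ht]
\centering
\caption{Optimal number of cycles for ill-conditioned problems with quadratic $g$, up to logarithmic factors. The last column is also the best earlier upper bound with resampling.}\label{tab}
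\medskip
\begin{tabular}{lcc}
\toprule
Regime & One summand per block & One summand per cycle\\
\midrule
$M/\ell\le n$ & $\sqrt{nM/\gamma}$ & $\sqrt{nM/\gamma}$\\
$n\le M/\ell\le n^3$ & $n^{3/4}(\ell M)^{1/4}/\sqrt\gamma$ & $\sqrt{nM/\gamma}$\\
$n^3\le M/\ell$ & $\sqrt{M/\gamma}$ & $\sqrt{nM/\gamma}$\\
\bottomrule
\end{tabular}
\end{table}

Our first result is a cyclic algorithm for the regime $n\ell\le M$ (Theorem~\ref{thm:upper}). Started within distance $R$ of a solution, it reaches a small expected optimality gap $\epsilon$ in
\[
O\Big(\log n\cdot\min\Big\{\sqrt{\Lambda R^2/\epsilon},\ \sqrt{\Lambda/\gamma}\,\log(\gamma R^2/\epsilon)\Big\}\Big)
\]
cycles on ill-conditioned problems. Up to logarithms, this improves on VR-A-CODER and Katyusha by the factor $\min\{\sqrt n,(M/(n\ell))^{1/4}\}$. The ratio $M/\ell$ can be of order $m$. For example, least squares with $\pm1$ features and scalar blocks has $M=d$ and $\ell=1$, so the improvement starts when there are more features than samples. In the last regime of Table~\ref{tab}, the whole sum is as cheap to minimize as a single summand. The summands can be arbitrary smooth convex functions, but we require the proximal map of $g$ to be affine, as it is for ridge regularization or $g=0$.

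The algorithm rests on two observations. First, centered noise with independent blocks interacts with $f$ only through $\ell$, even when $M$ is much larger. To use this, we measure progress by a Bregman divergence of $f$ instead of a Euclidean distance. Second, momentum destroys the required independence, because it carries old noise forward. We therefore never store the momentum. In every cycle, each block estimates it anew by differentiating a random summand at a random past iterate.

Our second result is a lower bound that matches this complexity within a factor $O(\log n)$ and applies to every randomized cyclic method (Theorem~\ref{thm:lower}). The same theorem shows that methods with one summand per cycle cannot improve on $nM$, even when $\ell=M/m$. In the hard instance, the useful part of each block gradient is hidden by masks that cancel in the average over the summands. A tensor product construction prevents an algorithm from filtering out the masks.

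\subsection{Further Discussion of Related Work}

Variance reduction for cyclic methods was developed by \citet{song2021} for variational inequalities, by \citet{cai2022} for nonconvex problems, and by \citet{lin2023} with acceleration. The doubly stochastic method of \citet{shen2017} draws a random block and a random summand in each step. Its guarantee corresponds to $\tilde O(n+\sqrt{nM/\gamma})$ cycles and does not improve when $\ell\ll M$. \citet{mishchenko2019} use independence in the transposed way, drawing separate blocks for each summand to reduce communication.

Accelerated randomized coordinate descent \citep{nesterov2012,lin2015} does benefit from a small $\ell$. Its cost corresponds to $\tilde O(n+\sqrt{n^2\ell/\gamma})$ cycles, which is below our bound when $n\ell<M$. It uses a different access pattern: blocks come in random order, and all $n$ summands are evaluated for a block before the next one is chosen. The middle term of \eqref{eq:Lambda} is the geometric mean of its constant $n^2\ell$ and the constant $nM$ of Katyusha.

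Several of our tools are standard. The control variate is that of \citet{johnson2013}. Our inner loop is a stochastic form of the accelerated scheme of \citet{auslender2006} applied to a dual problem, with gradient evaluations acting as dual Bregman steps as in \citet{lan2018}. The outer loop is an inexact accelerated proximal point method \citep{monteiro2013,catalyst2015}. Our hard instance contains the tridiagonal quadratic of \citet{nesterov2004}. We remove the span assumption by random rotations, in the spirit of \citet{woodworth2016} and of the reduction to block Krylov methods by \citet{chewi2023}. \citet{arjevani2016} prove finite-sum lower bounds for oblivious algorithms with coordinate oracles, but these do not involve $\ell$ or the order of the blocks.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} states the assumptions and the oracle model. The algorithm is in Section~\ref{sec:upper}, with proofs in Appendix~\ref{app:upper}. The lower bounds are in Section~\ref{sec:lower}, with proofs in Appendix~\ref{app:lower}. Section~\ref{sec:disc} discusses limitations.

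\section{Notation and Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and assume $n,m\ge2$. Vector norms are Euclidean, and $\|x\|_P^2=\ip{x}{Px}$ for $P\succeq0$. The blocks of $x$ and $\nabla f$ are $x^{(j)}$ and $\nabla^{(j)}f$, $j\in[m]$. The proximal map is $\prox_{\tau g}(u)=\arg\min_x\{\tau g(x)+\frac12\|x-u\|^2\}$.

\paragraph{Problem definition.} We study \eqref{eq:P} under the following assumptions.

\begin{assumption}\label{as:f}
Each $f_t$ is convex and has an $M$-Lipschitz gradient. Moreover, $\|\nabla^{(j)}f(x)-\nabla^{(j)}f(y)\|\le\ell\|x-y\|$ whenever $x$ and $y$ differ only in block $j$.
\end{assumption}

\begin{assumption}\label{as:g}
The function $g(x)=\sum_j g^j(x^{(j)})$ is proper, lower semicontinuous and $\gamma$-strongly convex with $\gamma\ge0$, and the maps $\prox_{\tau g}$, $\tau>0$, are affine.
\end{assumption}

The last condition holds if each $g^j$ is a convex quadratic, possibly restricted to an affine subspace. In our lower bounds every summand, and not only the average, is $\ell$-smooth along each block. Such convex functions are $m\ell$-smooth, so the natural range of parameters there is $M/m\le\ell\le M$.

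We use the standard inequality \citep[Theorem~2.1.5]{nesterov2004}
\begin{equation}\label{eq:coco}
\tfrac1{2M}\|\nabla\phi(y)-\nabla\phi(x)\|^2\le\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\le\tfrac M2\|y-x\|^2
\end{equation}
for convex $\phi$ with $M$-Lipschitz gradient.

\begin{definition}
A \emph{cyclic method} is a randomized algorithm that knows $g$ and the problem parameters and accesses $f$ in cycles. A cycle visits the blocks $j=1,\dots,m$ in order. At a visit to block $j$, the method selects one index $t\in[n]$ and queries $\nabla^{(j)}f_t$ at a number of points bounded independently of the dimension. The indices, the points and the output may depend arbitrarily on earlier answers. The method is \emph{shared-sample} if $t$ is constant within each cycle.
\end{definition}

A full gradient $\nabla f(x)$ costs $n$ cycles. After relabeling the blocks, VR-A-CODER is a cyclic method with four queries per visit. Katyusha is a shared-sample method. Our algorithm makes at most two queries per visit.

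\section{Cyclic Algorithm with Replay}\label{sec:upper}

Throughout this section, Assumptions~\ref{as:f} and~\ref{as:g} hold and $n\ell\le M$. We set
\[
\lambda=\frac{6\Lambda}{n^2},\qquad\alpha=\frac1n,\qquad\kappa=1+\frac M\lambda,\qquad K=n\lceil24\ln n\rceil .
\]
Since $\Lambda=\max\{M,\sqrt{n^3\ell M}\}$ in this regime, we have
\begin{equation}\label{eq:params}
\frac{\alpha^2}{\lambda}\le\frac{1-\alpha}{M},\qquad\frac{4\alpha\ell M}{\lambda^2}\le\frac18,\qquad\kappa\le\frac{n^2}2 .
\end{equation}
The benefit of resampling comes from the following lemma. Without independence, its constant would be $M$.

\begin{lemma}\label{lem:noise}
Let $\zeta$ be a square-integrable random vector whose blocks are independent and have mean zero. Then $\E\ip{\nabla f(z+\zeta)}{\zeta}\le\ell\,\E\|\zeta\|^2$ for every $z\in\R^d$.
\end{lemma}

The main task is to approximate, for a given center $c$, the point
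\[
x^\dagger=\arg\min_x\Big\{\bar f(x)+\frac\lambda2\|x-c\|^2\Big\}
\]
in $O(n\log n)$ cycles. Standard variance reduction needs $\lambda$ of order $M/n$ for this, and our $\lambda$ can be much smaller. Algorithm~\ref{alg:replay} moves using a weighted average of all past gradients, which plays the role of momentum. The weights are the probability distributions $\omega_k$ on $\{0,\dots,k\}$ defined by
\[
\pi_0=\delta_0,\qquad\pi_{k+1}=(1-\alpha)\pi_k+\alpha\delta_{k+1},\qquad\omega_k=(1-\alpha)\pi_k+\alpha\delta_k,
\]
where $\delta_i$ is the point mass at $i$. Given the past, the vector $q_k$ in the algorithm has mean $\sum_i\omega_k(i)\nabla f(x_i)$ and independent blocks.

\begin{algorithm}[ht]
\caption{\textsc{Replay}$(c)$}\label{alg:replay}
\begin{algorithmic}[1]
\STATE $x_0=c$
\FOR{$k=0$ to $K-1$}
\STATE If $n$ divides $k$, set $\tilde x=x_k$ and $\mu=\nabla f(\tilde x)$
\FOR{$j=1$ to $m$}
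\STATE Draw $t$ uniformly from $[n]$ and $i$ from $\omega_k$, independently of all other draws
\STATE $q_k^{(j)}=\nabla^{(j)}f_t(x_i)-\nabla^{(j)}f_t(\tilde x)+\mu^{(j)}$
\STATE $x_{k+1}^{(j)}=(1-\alpha)x_k^{(j)}+\alpha\,\prox_{g^j/\lambda}\big(c^{(j)}-q_k^{(j)}/\lambda\big)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\hat x=\prox_{g/\lambda}\big(c-\nabla f(x_K)/\lambda\big)$
\end{algorithmic}
\end{algorithm}

The point $x^\dagger$ satisfies $x^\dagger=\prox_{g/\lambda}(c-\nabla f(x^\dagger)/\lambda)$. A proximal map is nonexpansive and is the gradient of a convex function. Hence, by Assumption~\ref{as:g}, there is a symmetric block-diagonal matrix $P$ with $0\preceq P\preceq I/\lambda$ and
\begin{equation}\label{eq:affine}
\prox_{g/\lambda}(c-q/\lambda)=x^\dagger-P\big(q-\nabla f(x^\dagger)\big)\quad\text{for all }q.
\end{equation}
Define
\[
\Delta(x)=f(x)-f(x^\dagger)-\ip{\nabla f(x^\dagger)}{x-x^\dagger},\qquad h_k=\nabla\Delta(x_k),\qquad\bar h_k=\sum_i\pi_k(i)h_i .
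\]
Our potential is $V_k=\Delta(x_k)+\frac12\|\bar h_k\|_P^2$. It contains no term $\|x_k-x^\dagger\|^2$, which would be charged for the full variance of the noise. Let $\E_k$ denote expectation conditional on the draws made before iteration $k$.

\begin{lemma}\label{lem:step}
For $0\le k<K$, with $\tilde x$ the snapshot used in iteration $k$,
\[
\E_kV_{k+1}\le(1-\alpha)V_k+\frac\alpha8\Big(\sum_i\omega_k(i)\Delta(x_i)+\Delta(\tilde x)\Big).
\]
\end{lemma}

Solving this recursion gives the accuracy of the inner loop.

\begin{lemma}\label{lem:inner}
The output of Algorithm~\ref{alg:replay} satisfies $\E\|\hat x-x^\dagger\|^2\le\|c-x^\dagger\|^2/(2\kappa^3)$.
\end{lemma}

Algorithm~\ref{alg:outer} places this routine inside accelerated dual averaging.

\begin{algorithm}[ht]
\caption{Cyclic Dual Averaging with Replay}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y_0\in\mathrm{dom}(g)$. \textbf{Initialization:} $v_0=y_0$, $z_0=0$, $A_0=0$
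\FOR{$s=1$ to $S$}
\STATE Let $a_s>0$ solve $\lambda a_s^2=A_s(1+\gamma A_{s-1})$, where $A_s=A_{s-1}+a_s$
\STATE $c_s=(A_{s-1}y_{s-1}+a_sv_{s-1})/A_s$; \ $\hat x_s=\textsc{Replay}(c_s)$
\STATE $y_s=\prox_{g/\lambda}\big(c_s-\nabla f(\hat x_s)/\lambda\big)$
\STATE $z_s=z_{s-1}+a_s\nabla f(\hat x_s)$; \ $v_s=\prox_{A_sg}(y_0-z_s)$
\ENDFOR
\STATE \textbf{return} $y_S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold with $n\ell\le M$. Algorithm~\ref{alg:outer} is a cyclic method that uses at most $54\,Sn\ln n$ cycles. For every $u\in\mathrm{dom}(g)$,
\[
\E\bar f(y_S)-\bar f(u)\le\frac{\|u-y_0\|^2}{2A_S}.
\]
Moreover, for all $s\ge1$,
\[
A_s\ge\frac{n^2s^2}{24\Lambda}\qquad\text{and}\qquad A_{s+1}\ge\Big(1+n\sqrt{\frac{\gamma}{6\Lambda}}\Big)A_s .
\]
\end{theorem}

The $m$ visits within a cycle of our algorithm do not depend on each other and can run in parallel. The next section shows that, in the worst case, using them sequentially gains at most a logarithmic factor.

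\section{Lower Bounds for Cyclic Methods}\label{sec:lower}

All our hard instances come from one construction. We take $g=\frac\gamma2\|\cdot\|^2$ and assume $M/m\le\ell\le M$.

\paragraph{Letters.} Choose positive integers $\nu,G$ with $m/2\le m':=\nu G\le m$. Split the first $m'$ blocks into $\nu$ groups of $G$ consecutive blocks, and let $p(j)$ be the group of block $j$. Let $\mathcal E=\mathcal E_1\oplus\dots\oplus\mathcal E_\nu$ be an orthogonal sum of Euclidean spaces, with unit vectors $e_p\in\mathcal E_p$, and put $e=\nu^{-1/2}\sum_pe_p$. A \emph{letter system} is a family of vectors $b_{t,j}\in\mathcal E_{p(j)}$, for $t\in[n]$ and $j\in[m']$, and a number $\rho\ge1$ such that
\begin{equation}\label{eq:letters}
\frac1n\sum_tb_{t,j}=e_{p(j)},\qquad\ip{b_{t,j}}{e_{p(j)}}=1,\qquad\|b_{t,j}\|^2\le\rho .
\end{equation}
Thus a letter is the signal $e_{p(j)}$ plus an orthogonal mask, and the masks cancel in the average over $t$.

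\paragraph{The instance.} Fix an integer $W\ge1$ and put $N=4W$. Let
\[
\mathcal T=\bigoplus_{k=0}^{N-1}\mathcal E^{\otimes k},\qquad\mathcal T_p=\bigoplus_{k=1}^{N-1}\mathcal E_p\otimes\mathcal E^{\otimes(k-1)},
\]
and let $\Omega=e^{\otimes0}$ be the vector $1\in\mathcal E^{\otimes0}=\R$. For $b\in\mathcal E$, define $C_b$ on $\mathcal T$ by $C_bz=b\otimes z$ on levels $k<N-1$ and by zero on the top level. Then $\|C_b\|=\|b\|$. Block $j\le m'$ of the variable ranges over $\mathcal T_{p(j)}$. The other blocks are scalars on which $f$ does not depend. Define
\begin{equation}\label{eq:inst}
Bx=\frac1{\sqrt G}\sum_{j\le m'}x^{(j)},\qquad B_tx=Bx-\frac1{\sqrt{m'}}\sum_{j\le m'}C_{b_{t,j}}^\top x^{(j)},\qquad f_t(x)=\frac\beta2\|B_tx+\Omega\|^2,
\end{equation}
where $\beta=\frac18\min\{M/\rho,\ G\ell\}$.

A query with indices $(t,j)$ can extend a known tensor only by the letter $b_{t,j}$, whereas the solution is built from the tensors $e^{\otimes k}$. We divide time into windows in which the queried letters stay far from spanning $e$. A tensor can be extended many times within one window. The next lemma shows that this does not help.

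\begin{lemma}\label{lem:tensor}
Let $\mathcal K_1,\dots,\mathcal K_W$ be subspaces of $\mathcal E$ with $\dist^2(e,\mathcal K_w)\ge\frac12$ for all $w$. Put
\[
\mathcal R_k=\sum_{1\le w_1\le\dots\le w_k\le W}\mathcal K_{w_k}\otimes\dots\otimes\mathcal K_{w_1}.
\]
Then $\dist^2(e^{\otimes k},\mathcal R_k)\ge\frac12$ for every $k\ge2W$.
\end{lemma}

A \emph{run} is a finite sequence of queries $(t,j,x)$ followed by an output point. It is \emph{span-respecting} if, for every $j$, block $j$ of each query point and of the output lies in the span of the earlier answers for block $j$.

\begin{lemma}\label{lem:span}
Each $f_t$ in \eqref{eq:inst} is convex, $M$-smooth, and $\ell$-smooth along each block. Moreover, $\bar f$ has a minimizer $x^*\ne0$ with the following property. Suppose that the queries of a span-respecting run split into $W$ consecutive windows, and that the span $\mathcal K_w$ of the letters queried in window $w$ satisfies $\dist^2(e,\mathcal K_w)\ge\frac12$ for all $w$. Then the output $x$ satisfies
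\[
\bar f(x)-\bar f(x^*)\ge2^{-12}\,\frac{\beta\|x^*\|^2}{W^2}\exp\big(-6W\sqrt{\gamma/\beta}\big).
\]
\end{lemma}

The span assumption can be removed at the cost of a factor of two.

\begin{lemma}\label{lem:lift}
Consider summands $f_t(x)=\frac\beta2\|B_tx+\Omega\|^2$ with any linear maps $B_t$ and vector $\Omega$. Let $g=\frac\gamma2\|\cdot\|^2$ and let $x^*$ minimize $\bar f$. Suppose that every span-respecting run made of $T$ cycles has optimality gap at least $\delta$. Then every cyclic method has expected gap at least $\delta/2$ after $T$ cycles on some instance of the same form. This instance has the same $n,m,\gamma$, the same smoothness and block smoothness constants, and a minimizer of norm $\|x^*\|$. The statement also holds when both runs and methods are restricted to be shared-sample.
\end{lemma}

Three choices of letter system now give the lower bounds.

\begin{theorem}\label{thm:lower}
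Let $M/m\le\ell\le M$, $\gamma\ge0$, $R>0$ and $T\ge n$. For every cyclic method there is an instance satisfying Assumptions~\ref{as:f} and~\ref{as:g}, with quadratic summands and a minimizer $x^*$ of norm $R$, such that the output $x$ after $T$ cycles obeys
\[
\E\bar f(x)-\bar f(x^*)\ge2^{-21}\,\frac{\Lambda R^2}{T^2}\exp\big(-96\,T\sqrt{\gamma/\Lambda}\big).
\]
For shared-sample methods, the same holds with $nM$ in place of $\Lambda$.
\end{theorem}

Let $T^*$ be the least number of cycles with which some cyclic method guarantees expected gap at most $\epsilon$ on all instances that satisfy Assumptions~\ref{as:f} and~\ref{as:g} and have a minimizer within distance $R$ of a given point of $\mathrm{dom}(g)$.

\begin{corollary}\label{cor}
Let $M/m\le\ell\le M/n$. There are absolute constants $c,C>0$ such that $c\,T_0\le T^*\le C\,T_0\log n$, where
\[
T_0=\begin{cases}\sqrt{\Lambda R^2/\epsilon}&\text{if }\gamma=0\text{ and }\epsilon\le c\Lambda R^2/n^2,\\[2pt]
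\sqrt{\Lambda/\gamma}\,\log(\gamma R^2/\epsilon)&\text{if }0<\gamma\le\Lambda/n^2\text{ and }\epsilon\le c\gamma R^2.\end{cases}
\]
\end{corollary}

In the remaining regime $\ell>M/n$ we have $\Lambda=nM$. There Theorem~\ref{thm:lower} is matched, up to logarithmic factors, by Katyusha \citep{allen2017}, applied to a regularized problem if $\gamma=0$.

\section{Discussion}\label{sec:disc}

Up to logarithmic factors, a fresh sample for every block improves the worst-case complexity exactly when $M/\ell$ exceeds $n$. The lower bound with constant $\min\{nM,\sqrt{n^3\ell M}\}$ uses only that each block is visited once per cycle. It therefore remains valid if the blocks are reshuffled, even adaptively.

Our results have several limitations. The lower bounds apply to the larger class with arbitrary block-separable convex $g$, but the upper bound needs an affine proximal map to keep the noise centered. For regularizers such as the $\ell_1$ norm, we do not know where between $\Lambda$ and $nM$ the optimal constant lies. We also do not know whether the factor $\log n$ is needed. The hard instances have high-dimensional blocks, so they do not exclude better dimension-dependent bounds. Finally, we count oracle calls and make no claim about running time. Algorithm~\ref{alg:replay} stores $O(n\log n)$ iterates, and in linear models a partial derivative of a new summand requires a new inner product.

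\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2017)]{allen2017} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem[Arjevani and Shamir(2016)]{arjevani2016} Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333, 2016.
\bibitem[Auslender and Teboulle(2006)]{auslender2006} A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 2006.
\bibitem[Cai et~al.(2022)]{cai2022} X. Cai, C. Song, S. J. Wright, and J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. arXiv:2212.05088, 2022.
\bibitem[Chewi et~al.(2023)]{chewi2023} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
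\bibitem[Johnson and Zhang(2013)]{johnson2013} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem[Lan and Zhou(2018)]{lan2018} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 2018.
\bibitem[Lin et~al.(2023)]{lin2023} C. Y. Lin, C. Song, and J. Diakonikolas. Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. arXiv:2303.16279, 2023.
\bibitem[Lin et~al.(2015a)]{catalyst2015} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.
\bibitem[Lin et~al.(2015b)]{lin2015} Q. Lin, Z. Lu, and L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. \emph{SIAM J. Optim.}, 2015.
\bibitem[Mishchenko et~al.(2019)]{mishchenko2019} K. Mishchenko, F. Hanzely, and P. Richt\'arik. 99\% of distributed optimization is a waste of time: The issue and how to fix it. arXiv:1901.09437, 2019.
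\bibitem[Monteiro and Svaiter(2013)]{monteiro2013} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 2013.
\bibitem[Nesterov(2004)]{nesterov2004} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nesterov(2012)]{nesterov2012} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 2012.
\bibitem[Shen et~al.(2017)]{shen2017} Z. Shen, H. Qian, T. Mu, and C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. \emph{IJCAI}, 2017. arXiv:2304.11665.
\bibitem[Song and Diakonikolas(2021)]{song2021} C. Song and J. Diakonikolas. Cyclic coordinate dual averaging with extrapolation. arXiv:2102.13244, 2021.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.
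\end{thebibliography}

\appendix

\section{Omitted Proofs for the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\zeta_{-j}$ be $\zeta$ with block $j$ set to zero. It is independent of $\zeta^{(j)}$, so $\E\ip{\nabla^{(j)}f(z+\zeta_{-j})}{\zeta^{(j)}}=0$. Therefore
\[
\E\ip{\nabla f(z+\zeta)}{\zeta}=\sum_j\E\ip{\nabla^{(j)}f(z+\zeta)-\nabla^{(j)}f(z+\zeta_{-j})}{\zeta^{(j)}}\le\ell\sum_j\E\|\zeta^{(j)}\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $u_k=x_k-x^\dagger$ and $\underline h_k=\sum_i\omega_k(i)h_i=(1-\alpha)\bar h_k+\alpha h_k$. Then $\E_kq_k=\nabla f(x^\dagger)+\underline h_k$, and \eqref{eq:affine} gives
\begin{equation}\label{eq:dyn}
u_{k+1}=(1-\alpha)u_k-\alpha P\underline h_k+\zeta_k,\qquad\zeta_k=-\alpha P(q_k-\E_kq_k).
\end{equation}
Since $P$ is block diagonal, the blocks of $\zeta_k$ are conditionally independent and centered.

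Let $\varphi(h)=\ip{P\underline h_k}{h}-\frac12\|\underline h_k\|_P^2$ be the linearization of $\frac12\|\cdot\|_P^2$ at $\underline h_k$. We have $\bar h_{k+1}=(1-\alpha)\bar h_k+\alpha h_{k+1}$ and $\bar h_{k+1}-\underline h_k=\alpha(h_{k+1}-h_k)$. Hence
\begin{align}
\tfrac12\|\bar h_{k+1}\|_P^2&=(1-\alpha)\varphi(\bar h_k)+\alpha\varphi(h_{k+1})+\tfrac{\alpha^2}2\|h_{k+1}-h_k\|_P^2\notag\\
&\le\tfrac{1-\alpha}2\|\bar h_k\|_P^2+\ip{\alpha P\underline h_k}{h_{k+1}}+\tfrac{\alpha^2}{2\lambda}\|h_{k+1}-h_k\|^2.\label{eq:dual}
\end{align}
By \eqref{eq:dyn}, $\alpha P\underline h_k=(1-\alpha)(u_k-u_{k+1})-\alpha u_{k+1}+\zeta_k$. Applying \eqref{eq:coco} and convexity to $\Delta$, and using $\Delta(x^\dagger)=0$, we get
\[
\ip{u_k-u_{k+1}}{h_{k+1}}\le\Delta(x_k)-\Delta(x_{k+1})-\tfrac1{2M}\|h_{k+1}-h_k\|^2,\qquad\ip{u_{k+1}}{h_{k+1}}\ge\Delta(x_{k+1}).
\]
Substitute these bounds into \eqref{eq:dual}. The total coefficient of $\|h_{k+1}-h_k\|^2$ is nonpositive by \eqref{eq:params}, so
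\[
V_{k+1}\le(1-\alpha)V_k+\ip{h_{k+1}}{\zeta_k}.
\]
The point $x_{k+1}-\zeta_k$ is determined by the past, and $\E_k\ip{\nabla f(x^\dagger)}{\zeta_k}=0$. Thus Lemma~\ref{lem:noise} gives
\[
\E_k\ip{h_{k+1}}{\zeta_k}\le\ell\,\E_k\|\zeta_k\|^2\le\frac{\ell\alpha^2}{\lambda^2}\,\E_k\|q_k-\E_kq_k\|^2.
\]
Averaging \eqref{eq:coco} over the summands shows that $\frac1n\sum_t\|\nabla f_t(x)-\nabla f_t(x^\dagger)\|^2\le2M\Delta(x)$ for all $x$. We bound the variance of each block of $q_k-\mu$ by its second moment and sum over the blocks:
\[
\E_k\|q_k-\E_kq_k\|^2\le\sum_i\frac{\omega_k(i)}n\sum_t\|\nabla f_t(x_i)-\nabla f_t(\tilde x)\|^2\le4M\Big(\sum_i\omega_k(i)\Delta(x_i)+\Delta(\tilde x)\Big).
\]
The second inequality of \eqref{eq:params} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Let $\theta=1-\alpha/2$. By induction, $\sum_i\pi_k(i)\theta^i\le2\theta^k$, because $2(1-\alpha)+\alpha\theta\le2\theta$. Consequently $\sum_i\omega_k(i)\theta^i\le2\theta^k$. The snapshot in iteration $k$ is $x_{k'}$ with $k-n<k'\le k$, and $\theta^{k'}\le2\theta^k$ because $\theta^n\ge\frac12$.

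Suppose that $\E V_i\le\theta^iV_0$ for all $i\le k$. Since $\Delta(x_i)\le V_i$, Lemma~\ref{lem:step} gives
\[
\E V_{k+1}\le\big(1-\alpha+\tfrac\alpha8\cdot4\big)\theta^kV_0=\theta^{k+1}V_0 .
\]
Hence $\E V_K\le\theta^KV_0\le n^{-12}V_0$.

Put $r=\|c-x^\dagger\|$. By \eqref{eq:coco}, $\|h_k\|^2\le2M\Delta(x_k)$, so $V_0\le\kappa\Delta(c)\le\kappa Mr^2/2$. By \eqref{eq:affine}, $\hat x-x^\dagger=-Ph_K$. Therefore
\[
\E\|\hat x-x^\dagger\|^2\le\frac{2M}{\lambda^2}\,\E V_K\le\kappa^3n^{-12}r^2\le\frac{r^2}{2\kappa^3},
\]
where the last step uses $\kappa\le n^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An outer iteration uses $K$ sampling cycles and $K/n+2$ full gradients. This is $2K+2n\le54n\ln n$ cycles.

Let $\Gamma_s(u)=f(\hat x_s)+\ip{\nabla f(\hat x_s)}{u-\hat x_s}+g(u)$, so that $\Gamma_s\le\bar f$. The function $\psi_s(u)=\frac12\|u-y_0\|^2+\sum_{i\le s}a_i\Gamma_i(u)$ is $(1+\gamma A_s)$-strongly convex and is minimized by $v_s$. Put $u_s=(A_{s-1}y_{s-1}+a_sv_s)/A_s$. Then $u_s-c_s=\frac{a_s}{A_s}(v_s-v_{s-1})$, and the choice of $a_s$ gives $(1+\gamma A_{s-1})\|v_s-v_{s-1}\|^2=\lambda A_s\|u_s-c_s\|^2$. Hence
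\begin{align*}
\psi_s(v_s)-\psi_{s-1}(v_{s-1})+A_{s-1}\bar f(y_{s-1})
&\ge\tfrac{\lambda A_s}2\|u_s-c_s\|^2+a_s\Gamma_s(v_s)+A_{s-1}\Gamma_s(y_{s-1})\\
&\ge A_s\big(\Gamma_s(u_s)+\tfrac\lambda2\|u_s-c_s\|^2\big)\\
&\ge A_s\big(\Gamma_s(y_s)+\tfrac\lambda2\|y_s-c_s\|^2\big)\ \ge\ A_s\big(\bar f(y_s)-E_s\big),
\end{align*}
where $E_s=\frac M2\|y_s-\hat x_s\|^2-\frac\lambda2\|y_s-c_s\|^2$. The last line uses that $y_s$ minimizes $\Gamma_s+\frac\lambda2\|\cdot-c_s\|^2$, and then \eqref{eq:coco}. Summing over $s$ and using $\psi_S(v_S)\le\psi_S(u)$, we get
\[
A_S\big(\bar f(y_S)-\bar f(u)\big)\le\tfrac12\|u-y_0\|^2+\sum_{s=1}^SA_sE_s .
\]

The numbers $A_s$ are deterministic, so it suffices to show $\E E_s\le0$. Condition on $c_s$, let $x^\dagger$ be the solution for this center, and put $r=\|c_s-x^\dagger\|$ and $\varepsilon=\|\hat x_s-x^\dagger\|$. By \eqref{eq:affine}, $\|y_s-x^\dagger\|\le(M/\lambda)\varepsilon$. Thus $\|y_s-\hat x_s\|\le\kappa\varepsilon$ and $\|y_s-c_s\|^2\ge r^2/2-\kappa^2\varepsilon^2$. It follows that $2E_s/\lambda\le\kappa^3\varepsilon^2-r^2/2$, which has nonpositive expectation by Lemma~\ref{lem:inner}.

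Finally, $\lambda a_s^2\ge A_s$ gives $\sqrt{A_s}-\sqrt{A_{s-1}}\ge a_s/(2\sqrt{A_s})\ge1/(2\sqrt\lambda)$, so $A_s\ge s^2/(4\lambda)$. Also $\lambda a_{s+1}^2\ge\gamma A_s^2$, so $A_{s+1}\ge(1+\sqrt{\gamma/\lambda})A_s$. Substituting $\lambda=6\Lambda/n^2$ gives the stated bounds.
\end{proof}

\section{Omitted Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Let $Q_w$ be the orthogonal projector onto $\mathcal K_w$, and put $Q_w=0$ for $w>W$. Number the tensor factors from right to left. For $\sigma\in\{0,1\}^k$ let $\tau_i=1+\sigma_1+\dots+\sigma_{i-1}$. Let $\Pi_\sigma$ be the orthogonal projector that acts on factor $i$ as $Q_{\tau_i}$ if $\sigma_i=0$ and as $I-Q_{\tau_i}$ if $\sigma_i=1$. Two distinct strings have the same $\tau_i$ at the first position $i$ where they differ, so their projectors have orthogonal ranges. Hence $\Pi=\sum_{|\sigma|\ge W}\Pi_\sigma$ is an orthogonal projector, where $|\sigma|=\sum_i\sigma_i$.

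We claim that $\Pi$ vanishes on $\mathcal R_k$. Let $|\sigma|\ge W$, and let $i_1<\dots<i_W$ be the positions of its first $W$ ones. On factor $i_r$, the projector $\Pi_\sigma$ acts as $I-Q_r$. If $\Pi_\sigma$ does not vanish on $\mathcal K_{w_k}\otimes\dots\otimes\mathcal K_{w_1}$, then $w_{i_r}\ne r$ for all $r\in[W]$. Since the $w_i$ are positive and nondecreasing, induction on $r$ gives $w_{i_r}\ge r+1$. For $r=W$ this is impossible, which proves the claim.

Thus $\dist^2(e^{\otimes k},\mathcal R_k)\ge\sum_{|\sigma|\ge W}\|\Pi_\sigma e^{\otimes k}\|^2$. The numbers $\|\Pi_\sigma e^{\otimes k}\|^2$ form the law of a random string in which, given the earlier bits, bit $i$ equals one with probability $\|(I-Q_{\tau_i})e\|^2\ge\frac12$. The sum is therefore at least $\Pr[\mathrm{Bin}(k,\frac12)\ge W]$, which is at least $\frac12$ for $k\ge2W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
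\emph{Smoothness.} The spaces $\mathcal T_p$ are mutually orthogonal. The Cauchy--Schwarz inequality therefore gives $\|B\|\le1$ and $\|B_t\|\le1+\sqrt\rho$. So $f_t$ is smooth with constant $4\beta\rho\le M$. Its smoothness constant along one block is at most
\[
\beta\big(G^{-1/2}+\sqrt{\rho/m'}\big)^2\le\frac{2\beta}G+\frac{4\beta\rho}m\le\frac\ell4+\frac M{2m}\le\ell .
\]

\emph{The minimizer.} On $\mathcal T_p$ we have $C_{e_p}^\top=\sqrt\nu\,C_e^\top$. By the first condition in \eqref{eq:letters},
\begin{equation}\label{eq:avg}
\frac1n\sum_tB_t=(I-C_e^\top)B .
\end{equation}
For $1\le k<N$ let $\chi_k=B^\top e^{\otimes k}$. Its blocks are $\chi_k^{(j)}=(m')^{-1/2}e_{p(j)}\otimes e^{\otimes(k-1)}$ for $j\le m'$. The vectors $\chi_k$ are orthonormal, and $B\chi_k=e^{\otimes k}$. By the second condition in \eqref{eq:letters}, $B_t\chi_k=e^{\otimes k}-e^{\otimes(k-1)}$ for every $t$.

Let $\vartheta\ge0$ solve $2\cosh\vartheta=2+\gamma/\beta$, so that $\vartheta\le\sqrt{\gamma/\beta}$. Define
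\[
\xi_k=\frac{\sinh((N-k)\vartheta)}{\sinh(N\vartheta)}\quad(0\le k\le N),\qquad x^*=\sum_{k=1}^{N-1}\xi_k\chi_k,
\]
with $\xi_k=1-k/N$ if $\gamma=0$. The residual $B_tx^*+\Omega=\sum_{k=0}^{N-1}(\xi_k-\xi_{k+1})e^{\otimes k}$ does not depend on $t$. Using \eqref{eq:avg} and $B^\top\Omega=0$, we obtain
\[
\nabla\bar f(x^*)=\sum_{k=1}^{N-1}\big(\beta(2\xi_k-\xi_{k-1}-\xi_{k+1})+\gamma\xi_k\big)\chi_k=0 .
\]
So $x^*$ is a minimizer. We have $\|x^*\|^2\le4W$ and, for $k\le3W$,
\begin{equation}\label{eq:coef}
\xi_k\ge\xi_{3W}=\frac1{4\cosh(W\vartheta)\cosh(2W\vartheta)}\ge\frac14\exp(-3W\vartheta).
\end{equation}

\emph{Reachable points.} Let $\mathcal R^w\subseteq\mathcal T$ be the span of $\Omega$ and of all spaces $\mathcal K_{w_k}\otimes\dots\otimes\mathcal K_{w_1}$ with $1\le k<N$ and $w_1\le\dots\le w_k\le w$. These spaces increase with $w$. The space $\mathcal R^w$ is invariant under $C_b^\top$ for every $b\in\mathcal E$, and under $C_b$ for $b\in\mathcal K_w$. It is also invariant under the orthogonal projector $J_p$ onto $\mathcal T_p$, because each letter lies in one of the spaces $\mathcal E_1,\dots,\mathcal E_\nu$. For $j\le m'$,
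\[
\nabla^{(j)}f_t(x)=\beta\big(G^{-1/2}J_{p(j)}-(m')^{-1/2}C_{b_{t,j}}\big)(B_tx+\Omega).
\]
By induction over the queries, all answers up to the end of window $w$ lie in $\mathcal R^w$. Hence the output satisfies $Bx\in\mathcal R^W=\R\Omega\oplus\bigoplus_{k=1}^{N-1}\mathcal R_k$. Lemma~\ref{lem:tensor} and \eqref{eq:coef} now give
\[
\|B(x-x^*)\|^2\ge\frac12\sum_{k=2W}^{3W}\xi_k^2\ge\frac W{32}\exp(-6W\vartheta)\ge\frac{\|x^*\|^2}{128}\exp(-6W\vartheta).
\]

\emph{The gap.} Since $\|C_e\|\le1$ and $C_e^N=0$, we have $\|(I-C_e^\top)^{-1}\|\le N$. By Jensen's inequality and \eqref{eq:avg},
\[
\bar f(x)-\bar f(x^*)\ge\frac\beta{2n}\sum_t\|B_t(x-x^*)\|^2\ge\frac\beta2\|(I-C_e^\top)B(x-x^*)\|^2\ge\frac\beta{32W^2}\|B(x-x^*)\|^2 .
\]
Combining the last two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $\mathcal X=\bigoplus_j\mathcal X_j$ be the domain of the given instance. Let $Q$ bound the total number of queries, and put $D=2(Q+1)\dim\mathcal X$. We view elements of $\mathcal X\otimes\R^D$ as matrices with $D$ columns, with the Frobenius norm. Fix a unit vector $\iota\in\R^D$ and define
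\[
F_t(X)=\tfrac\beta2\|B_tX+\Omega\iota^\top\|^2,\qquad\bar F(X)=\tfrac1n\sum_tF_t(X)+\tfrac\gamma2\|X\|^2 .
\]
The smoothness constants are unchanged, and $x^*\iota^\top$ minimizes $\bar F$. Let $U_j:\R^{D\dim\mathcal X_j}\to\mathcal X_j\otimes\R^D$ be independent Haar distributed isometries, and let $U=\bigoplus_jU_j$. We run the method on the summands $x\mapsto F_t(Ux)$. A query $(t,j,x)$ is then answered by $U_j^\top\nabla^{(j)}F_t(Ux)$.

We generate $U$ gradually. For each $j$, let $\mathcal V_j\subseteq\mathcal X_j\otimes\R^D$ be the subspace on which $U_j^\top$ has been exposed, initially $\{0\}$. By invariance of Haar measure, given everything exposed so far, the restrictions $U_j:(U_j^\top\mathcal V_j)^\perp\to\mathcal V_j^\perp$ are independent Haar isometries. A query $(t,j,x)$ is processed in two steps.
\begin{enumerate}
\item For every block $i$, expose $U_ix^{(i)}$. If $x^{(i)}$ has a nonzero component orthogonal to $U_i^\top\mathcal V_i$, the image of that component has a uniformly random direction in $\mathcal V_i^\perp$. We realize this direction by projecting a fresh standard Gaussian matrix $Z\in\mathcal X_i\otimes\R^D$ onto $\mathcal V_i^\perp$. This replaces $\mathcal V_i$ by $\mathcal V_i+\R Z$.
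\item Compute $Y=\nabla^{(j)}F_t(Ux)$ and expose $U_j^\top Y$. This replaces $\mathcal V_j$ by $\mathcal V_j+\R Y$.
\end{enumerate}
The output is processed by the first step alone.

Draw all the Gaussian matrices in advance, one for each block and each of the at most $Q+1$ points. Together they have $D/2$ rows, which span a uniformly random subspace of $\R^D$. Let $\eta$ be the projection of $\iota$ onto the orthogonal complement of this subspace. Then $\eta\ne0$ almost surely, and $\E\|\eta\|^2=\frac12$. The linear map $\Phi(X)=X\eta/\|\eta\|^2$ sends every Gaussian matrix to zero. Since $\iota^\top\eta=\|\eta\|^2$, it also satisfies
\[
\Phi\big(\nabla^{(j)}F_t(X)\big)=\nabla^{(j)}f_t\big(\Phi(X)\big).
\]
Replace each point $x$ produced by the method by $\Phi(Ux)$. This gives a run on the original instance with the same indices $(t,j)$. At all times, $\Phi(\mathcal V_j)$ is the span of the answers that this run has received for block $j$. After the first step we have $U_ix^{(i)}\in\mathcal V_i$ for every $i$. So the run is span-respecting, and its gap is at least $\delta$.

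Let $H$ be the Hessian of $\bar f$, and let $X=Ux$ for the output $x$ of the method. Then
\[
\bar F(X)-\min\bar F=\tfrac12\|H^{1/2}(X-x^*\iota^\top)\|^2\ge\frac{\|H^{1/2}(X-x^*\iota^\top)\eta\|^2}{2\|\eta\|^2}=\|\eta\|^2\big(\bar f(\Phi(X))-\bar f(x^*)\big)\ge\|\eta\|^2\delta .
\]
The expected gap is therefore at least $\delta/2$. Since $U$ is independent of the randomness of the method, the same bound holds for some fixed $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give three letter systems. For each, we split every admissible run of $T$ cycles into windows as required by Lemma~\ref{lem:span}. Put $n_0=\lfloor n/2\rfloor\ge n/3$. Let $\delta_t$ be the standard basis vectors of $\R^n$, and let $\mathbf 1$ be their sum.

\emph{(a) Private masks.} Let $G=\lceil\sqrt{M/(n\ell)}\rceil\le m$ and $\nu=\lfloor m/G\rfloor$. Let $\mathcal E_p$ be the orthogonal sum of $\R e_p$ and one copy of $\R^n$ for each block in group $p$. Set
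\[
b_{t,j}=e_{p(j)}+\sqrt{nG}\,(\delta_t-\mathbf 1/n),
\]
where the second term lies in the copy that belongs to block $j$. Then $\|b_{t,j}\|^2=1+(n-1)G$, so \eqref{eq:letters} holds with $\rho=nG$.

Use windows of $n_0$ cycles, so that $W=\lceil T/n_0\rceil\le4T/n$. Fix a window. For each $j\le m'$, choose a set $I_j\subset[n]$ of size $n_0$ that contains all indices used at block $j$ in this window. In the copy of $\R^n$ for block $j$, define
\[
\phi_j(t)=-\frac1{\sqrt{nG}}\ \ (t\in I_j),\qquad\phi_j(t)=\frac{n_0}{(n-n_0)\sqrt{nG}}\ \ (t\notin I_j).
\]
Then $\phi_j\perp\mathbf 1$, $\ip{\phi_j}{b_{t,j}}=-1$ for $t\in I_j$, and $\|\phi_j\|^2=n_0/(G(n-n_0))\le1/G$. The vector $\phi=e+\nu^{-1/2}\sum_j\phi_j$ is therefore orthogonal to every letter queried in the window. It satisfies $\ip{\phi}{e}=1$ and $\|\phi\|^2\le2$, so $\dist^2(e,\mathcal K_w)\ge\frac12$.

If $M\le n\ell$, then $G=1$ and $\beta=M/(8n)$. Otherwise $\sqrt{M/(n\ell)}\le G\le2\sqrt{M/(n\ell)}$, and $\beta\ge\frac1{16}\sqrt{\ell M/n}$. In both cases
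\[
\frac\beta{W^2}\ge\frac{\min\{nM,\sqrt{n^3\ell M}\}}{256\,T^2}.
\]

\emph{(b) Two groups.} Let $\nu=2$, $G=\lfloor m/2\rfloor$, $\mathcal E_p=\R e_p$, $b_{t,j}=e_{p(j)}$ and $\rho=1$. Split each cycle into its first $G$ visits and the remaining ones, so that $W=2T$. Each $\mathcal K_w$ is contained in $\R e_1$ or $\R e_2$, so $\dist^2(e,\mathcal K_w)\ge\frac12$. Since $G\ell\ge m\ell/3\ge M/3$, we get $\beta/W^2\ge M/(96T^2)$.

\emph{(c) Shared samples.} Let $\nu=1$, $G=m$, $\mathcal E=\R^n$, $e=\mathbf 1/\sqrt n$, $b_{t,j}=\sqrt n\,\delta_t$ and $\rho=n$. Use windows of $n_0$ cycles. A shared-sample run uses at most $n_0$ indices $t$ in a window, so $\dist^2(e,\mathcal K_w)\ge\frac12$. Here $\beta=M/(8n)$, and $\beta/W^2\ge nM/(128T^2)$.

For a general cyclic method, one of (a) and (b) has $\beta/W^2\ge\Lambda/(256T^2)$. For a shared-sample method, (c) gives the same inequality with $nM$ in place of $\Lambda$. The factor multiplying $\|x^*\|^2$ in Lemma~\ref{lem:span} is an increasing function of $\beta/W^2$. Rescaling $\Omega$ rescales $x^*$ and all span-respecting runs by the same factor, so we may assume $\|x^*\|=R$. Lemmas~\ref{lem:span} and~\ref{lem:lift} now give the theorem.
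\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound, Theorem~\ref{thm:upper} requires $A_S\ge R^2/(2\epsilon)$. If $\gamma=0$, this holds with $nS=O(n+\sqrt{\Lambda R^2/\epsilon})=O(T_0)$. If $0<\gamma\le\Lambda/n^2$, the quadratic growth gives $A_s\ge1/\gamma$ for some $s$ with $ns=O(\sqrt{\Lambda/\gamma})$. The geometric growth then gives $nS=O(T_0)$.

For the lower bound, apply Theorem~\ref{thm:lower} with $T=\max\{T^*,n\}$, adding idle cycles if needed. If $\gamma=0$, it gives $T^2\ge2^{-21}\Lambda R^2/\epsilon$. If $\gamma>0$, put $\tau=T\sqrt{\gamma/\Lambda}$. Since $\tau^{-2}\ge\exp(-2\tau)$, the theorem gives $\epsilon\ge2^{-21}\gamma R^2\exp(-98\tau)$. In both cases, a small enough $c$ forces $T>n$. Hence $T=T^*$, and $T^*\ge c\,T_0$.
\end{proof}

\end{document}
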